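# Mixed-Effects Contextual Bandits with Expected Utility: Each Random Effect Costs Half a Derivative

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mixed-effects contextual bandits in which the learner earns a known monotone Lipschitz utility $f$ of the realized $m$-dimensional outcome. The correlation induced by the $k$ random effects then determines which arm is best. The fixed effects and the joint law of the random effects and the noise are unknown. We assume independent rounds with a common law, contexts fixed in advance, bounded effects, and bounded outcomes with bounded densities. For fixed dimensions and arbitrarily many arms, we bound the minimax regret of every such $f$ from above and below by
$$\inf_g\big\{T\|f-g\|_{L^1}+\sqrt T\,\|g\|_{H^{k/2}}\big\},$$
up to logarithmic factors, a $\sqrt T$ term, and an arbitrarily thin margin at the boundary of the outcome range. For the best-of-bundle utility $\max_jy_j$ with $m\ge2$, the regret exponent is $\max\{1/2,(k-1)/(k+1)\}$. These lower bounds allow the noise to depend on the random effects beyond its first two moments. The worst exponent over all utilities is $\max\{1/2,1-1/k\}$, even under independence. Neither exponent depends on $m$. In contrast, for $m\ge3$, a learner that observes only its utility can be forced to incur regret $\Omega(T^{1-1/(m-2)})$.

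## Introduction

A single decision often produces several correlated outcomes, and its value depends on how they vary together. A user who is shown five films will watch the one she likes most. Five films that appeal to the same taste are then worth less than five equally popular films that appeal to different tastes. Likewise, a treatment judged by a patient's worst symptom cannot be assessed from the average of each symptom.

Lee, Paik, Oh, and Kim (2024) introduced a bandit model for such correlations. Following Laird and Ware (1982), they let an arm return the vector $Y=X\beta+Z\gamma+e$, whose entries share a random effect $\gamma$ of unspecified distribution. Their objective is $f(\mathbb EY)$. Under that objective, correlation affects the accuracy of estimation but never the ranking of arms.

The examples above call for the objective $\mathbb Ef(Y)$. Take $f(y)=\max(y_1,y_2)$, negligible noise, and two arms with equal means and loadings $Z=(1,1)^\top$ and $Z=(1,-1)^\top$. The two arms have the same $f(\mathbb EY)$, yet the second earns $\mathbb E|\gamma|$ more in every round when the means are zero. Moreover, expected utility is not determined by means and covariances. The unknown is now a distribution on $\mathbb R^{k+m}$, of which each arm reveals a single projection.

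We determine how hard this problem is, one utility at a time. The results assume independent rounds with a common latent law, contexts fixed in advance, bounded effects, and bounded outcomes with bounded densities. Dimensions are fixed, and the lower bounds use polynomially many arms.

### Contributions

- We propose Mixed-Effects Spectral Elimination (`ME-SE`), which solves a separate linear problem at each frequency of the outcome vector. Its regret is governed by how well $f$ can be approximated by functions with $k/2$ derivatives (Theorem 3).
- We prove a corresponding lower bound for every monotone Lipschitz $f$, allowing the noise to depend on the random effects (Theorem 4). The bounds match up to logarithms for nonconstant $f$ that is positively homogeneous or smooth near the boundary of the outcome range (Corollary 7).
- We obtain exact exponents (Corollary 8). In particular, $\tilde O(\sqrt T)$ regret is attainable for the best-of-bundle utility exactly when $k\le3$. It is attainable uniformly over all utilities exactly when $k\le2$, and this second threshold also holds with independent noise (Theorem 5).
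- We show that vector feedback and the density bound are both needed. Without either one, the worst-case exponent tends to one as $m$ grows, even for $k=1$ (Theorem 6).

## Related Works

The closest work is Lee et al. (2024), which obtains $\tilde O(d\sqrt{mT})$ regret for $f(\mathbb EY)$. Ezer, Peled-Cohen, and Mansour (2026) study random coefficients with linear rewards, where the two objectives coincide.

Expected utilities of outcome vectors appear in combinatorial bandits. Chen et al. (2016) treat general utilities of independent base arms. Radlinski, Kleinberg, and Joachims (2008) learn diverse rankings under correlated preferences, and their bandit algorithm competes with a constant fraction of the optimum. Han, Wang, and Chen (2021) show that nonlinear rewards can make an adversarial problem as hard as learning every bundle separately.

Our expected utility is Lipschitz in the context. Discretizing the contexts, as in Lipschitz bandits (Kleinberg, Slivkins, and Upfal 2008), gives the exponent $1-1/(m(d+k)+2)$. Single-index bandits avoid such dependence on dimension by assuming that the mean reward depends on one linear score (Ma and Cai 2025; Dey, Bhore, and Ghosh 2026). That assumption fails here. The general upper and lower bounds of Foster et al. (2021) differ by the estimation complexity of the model class, which is nonparametric in our setting.

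Several of our tools are borrowed. The layered elimination is due to Auer (2002), and was adapted by Chu et al. (2011) and Valko et al. (2013). Clipping the terms of a weighted estimator follows Shao et al. (2018). Our complexity measure is a K-functional from interpolation theory (Bergh and Löfström 1976), and its use in a lower bound is in the spirit of Donoho and Liu (1991). The information bound in Theorem 5 resembles the chi-square contraction of Acharya, Canonne, and Tyagi (2020).

**Distinction From Random-Coefficient Density Estimation.** The link between random coefficients and tomography is classical (Beran, Feuerverger, and Hall 1996; Hoderlein, Klemelä, and Mammen 2010). That literature recovers a smooth latent density from a sufficiently rich design. We assume neither smoothness nor a rich design, and the latent law need not be identifiable.

## Problem Setting and Assumptions

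### Mixed-Effects Bandit Problem With Expected Utility

In round $t\in[T]$, with $T\ge8$, the learner sees contexts $X_{ta}\in\mathbb R^{m\times d}$ and $Z_{ta}\in\mathbb R^{m\times k}$ for each arm $a\in[K]$. It selects $a_t$ and observes $Y_{ta_t}$, where
$$Y_{ta}=X_{ta}\beta+Z_{ta}\gamma_{ta}+e_{ta}.$$
Write $U_{ta}=\mathbb Ef(Y_{ta})$. The regret is $R(T)=\sum_t(\max_aU_{ta}-U_{ta_t})$.

### Assumptions

Let $\Omega_r=[-r,r]^m$.

**Assumption 1 (Contexts).** The contexts are arbitrary but fixed before the first round. Their rows, and $\beta$, have Euclidean norm at most one.

**Assumption 2 (Latent law).** Each pair $(\gamma_{ta},e_{ta})$ has the same unknown law $\Pi$, with mean zero and $\|\gamma_{ta}\|\le1$. Different rounds are independent, and every $Y_{ta}$ lies in $\Omega_1$.

**Assumption 3 (Density).** Every $Y_{ta}$ has a Lebesgue density bounded by a known $B\ge2^m$.

**Assumption 4 (Utility).** The known function $f:\mathbb R^m\to\mathbb R$ is coordinatewise nondecreasing and 1-Lipschitz, with $f(0)=0$.

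Assumption 3 holds whenever $e$ has a conditional density given $\gamma$ bounded by $B$. In particular, $\gamma$ may be discrete. Lee et al. (2024) need neither a density nor a fixed context sequence, but they take $e$ independent of $\gamma$. We allow dependence, as in the random-coefficient literature. Monotonicity is used only in the lower bounds.

The minimax regret $\mathfrak R_T(f)$ is the infimum over algorithms of the supremum of $\mathbb ER(T)$ over all $K$, contexts, $\beta$ and $\Pi$ satisfying Assumptions 1–3.

### Complexity of a Utility

Put $\hat g(\omega)=\int g(y)e^{-\mathrm i\omega^\top y}dy$, and let $d\omega$ denote Lebesgue measure divided by $(2\pi)^m$. The Sobolev norms are $\|g\|_{H^s}^2=\int(1+\|\omega\|^2)^s|\hat g|^2d\omega$. Define
$$\mathcal C_T(f;r)=\inf_{g\in H^{k/2}(\mathbb R^m)}\Big\{T\|f-g\|_{L^1(\Omega_r)}+\sqrt T\,\|g\|_{H^{k/2}}\Big\},\tag{1}$$
where $g$ is real-valued.

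Fix a margin $\eta\in(0,1/2)$. Positive constants $c,C,C_0,C_1$ depend only on $k,m,\eta$ unless stated otherwise. The notation $\tilde O$ and $\tilde\Theta$ treats $d,k,m,B$ as fixed and hides powers of $\log T$.

### Frequency-Weighted Estimator

The estimator takes an approximant $g\in H^{k/2}$, an integer $J\ge1$, and a resolution $\epsilon\in[1/T,1]$. Set
$$L=\log(4dKT^3),\qquad\alpha=1+\sqrt{2mdL},\qquad\theta=T^{-1/(2J+2)},\qquad D_J=\binom{d+J}{J},$$
$$\Delta=B\|f-g\|_{L^1(\Omega_{1+\eta})}+3\sqrt{B/T}\,\|g\|_2.$$

Fix a smooth cutoff $0\le\chi\le1$ that equals one on $\Omega_1$ and is supported in $\Omega_{1+\eta}$. Fix an even Schwartz probability density $W$ whose Fourier transform is supported in the unit ball. Let $W_\epsilon=\epsilon^{-m}W(\cdot/\epsilon)$ and $g_\epsilon=(\chi g)*W_\epsilon$. Only frequencies $\|\omega\|\le1/\epsilon$ occur in $g_\epsilon$.

For such a frequency, let $n_\omega=\lceil C_1(\|\omega\|+L)\rceil$, with $C_1$ sufficiently large. Let $\tau(\gamma)$ list the $n_\omega^k$ products of Chebyshev polynomials of degree less than $n_\omega$ in each coordinate of $\gamma$. Let $b(\xi)$ list the corresponding coefficients of $\gamma\mapsto e^{\mathrm i\xi^\top\gamma}$ on $[-1,1]^k$. The feature vector of an arm is
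$$\phi_\omega(X,Z)=b(Z^\top\omega)\otimes\big((X^\top\omega)^\nu\big)_{|\nu|\le J}\in\mathbb C^{M_\omega},\qquad M_\omega=n_\omega^kD_J,$$
where $\nu$ ranges over multi-indices. The second factor absorbs the error in estimating $\beta$.

Suppose we have observations $(X_s,Z_s,Y_s)_{s\in\Phi}$, an estimate $\hat\beta$, and a target arm $(X_0,Z_0)$. Write $\phi_s=\phi_\omega(X_s,Z_s)$ and define
$$\lambda_\omega=\frac{T^{-m}}{M_\omega\alpha^{2J}},\qquad A_\omega=\lambda_\omega I+\sum_{s\in\Phi}\phi_s\phi_s^*,\qquad\Lambda(\omega)=\phi_0^*A_\omega^{-1}\phi_0.$$
The weights and the width are
$$c_s(\omega)=\phi_s^*A_\omega^{-1}\phi_0\,\mathbf 1\{\Lambda(\omega)\le1\},\qquad w^2=B\int|\hat g_\epsilon(\omega)|^2\min\{1,\Lambda(\omega)\}\,d\omega.\tag{2}$$
The estimate of the target's expected utility is
$$\hat U=\sum_{s\in\Phi}\operatorname{clip}\big(h_s(Y_s-X_s\hat\beta)\big),\qquad h_s(y)=\operatorname{Re}\int\hat g_\epsilon(\omega)c_s(\omega)e^{\mathrm i\omega^\top(y+X_0\hat\beta)}d\omega,\tag{3}$$
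where clip is projection onto $[-w/\sqrt L,w/\sqrt L]$. The width depends on the contexts, but not on the outcomes or on $\hat\beta$.

**Proposition 1.** *Suppose that the arms and $\hat\beta$ are deterministic, $|\Phi|\le T$, and Assumptions 1–4 hold. Suppose also that $\|\hat\beta-\beta\|\le\alpha$ and that $\|X_s(\hat\beta-\beta)\|\le\theta\epsilon$ for every $s\in\Phi\cup\{0\}$. Then, with probability at least $1-2e^{-L}$,*
$$|\hat U-\mathbb Ef(Y_0)|\le9\sqrt L\,w+C_0\epsilon+\Delta.$$

All proofs are in the appendix.

## Algorithm

`ME-SE` has levels $l=1,\dots,\lfloor\log_2T\rfloor$, with resolutions $\epsilon_l=2^{-l}$. Level $l$ keeps two initially empty sets of rounds. The set $\Psi_l$ is used for the fixed effects:
$$G_l=I+\sum_{s\in\Psi_l}X_s^\top X_s,\qquad\hat\beta_l=G_l^{-1}\sum_{s\in\Psi_l}X_s^\top Y_s.$$
The set $\Phi_l$ is used in (2) and (3), with $\epsilon_l$ and $\hat\beta_l$, to compute $w_{ta}^l$ and $\hat U_{ta}^l$. Put $E_l=(9+C_0)\epsilon_l+\Delta$.

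> **Algorithm 1: Mixed-Effects Spectral Elimination (`ME-SE`)**
>
> **Input:** $g,J,B,T$.
>
> In round $t$, set $\mathcal A=[K]$. For $l=1,\dots,\lfloor\log_2T\rfloor$:
>
> 1. If some $a\in\mathcal A$ has $\alpha\|X_{ta}G_l^{-1/2}\|_{\rm op}>\theta\epsilon_l$, play it, add $t$ to $\Psi_l$, and end the round.
> 2. If some $a\in\mathcal A$ has $w_{ta}^l>\epsilon_l/\sqrt L$, play it, add $t$ to $\Phi_l$, and end the round.
> 3. Remove every $a$ with $\hat U_{ta}^l<\max_{a'\in\mathcal A}\hat U_{ta'}^l-2E_l$.
>
> If all levels are passed, play a remaining arm. Break all ties by index.

The algorithm evaluates $m$-dimensional integrals. We make no claim of computational efficiency.

## Regret Analysis

### Why Is a Single Linear Model Not Enough?

For known $\beta$, expected utility is linear in $\Pi$. At resolution $\epsilon$, however, $\Pi$ has about $\epsilon^{-(k+m)}$ parameters, and a direct linear bandit analysis pays for all of them.

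The mixed-effects structure separates these parameters. The characteristic function of $Z\gamma+e$ at $\omega$ depends on the arm only through $Z^\top\omega\in\mathbb R^k$. Each frequency therefore has its own linear problem, of dimension about $\|\omega\|^k$. One outcome vector supplies an observation to all of these problems. Under Assumption 3, Plancherel's identity combines their squared errors with weights $|\hat g(\omega)|^2$, which produces the $H^{k/2}$ norm.

**Proposition 2.** *At each level, the widths of the arms added to $\Phi_l$, evaluated just before they are added, satisfy*
$$\sum_{t\in\Phi_l}(w_{ta_t}^l)^2\le CB(J+1)D_JL^{k+1}\|g\|_{H^{k/2}}^2.$$

### Regret Bound of `ME-SE`

**Theorem 3.** *Under Assumptions 1–4, for every $g\in H^{k/2}$ and $J\ge1$,*
$$\mathbb ER(T)\le4BT\|f-g\|_{L^1(\Omega_{1+\eta})}+CL^{2+k/2}\sqrt{B(J+1)D_JT}\,\|g\|_{H^{k/2}}+CdL^2T^{\frac12+\frac1{2J+2}}.$$
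*Consequently, uniformly in $f$,*
$$\mathfrak R_T(f)=\tilde O\big(\mathcal C_T(f;1+\eta)+\sqrt T\big).$$

The second statement uses $J=\lceil\log T\rceil$, so its power of $\log T$ depends on $d$. For rates of $T^{2/3}$ or larger, $J=2$ suffices, and the first bound is then linear in $d$ up to powers of $L$.

### Matching Lower Bounds

The function that certifies the value of (1) by duality also defines a hard instance. We use it to perturb the outcome density of one hidden arm. Other arms see this perturbation blurred by the random effects, and their average information about it is controlled by its $H^{-k/2}$ norm.

**Theorem 4.** *Let $f$ satisfy Assumption 4.*

*(a) We have $\mathfrak R_T(f)\ge c\,\mathcal C_T(f;1-\eta)-C\sqrt T$. This holds on a fixed set of $O(T^m)$ arms, with $\beta$ and the law of $\gamma$ known, and with $\mathbb E[e\mid\gamma]=0$ and $\operatorname{Var}(e\mid\gamma)=\sigma^2I$ for a known $\sigma^2$.*

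*(b) If $f$ is nonconstant on $\Omega_1$, then $\mathfrak R_T(f)\ge c_f\sqrt T$ for some $c_f>0$ and all large $T$.*

In part (a), higher moments of $e$ depend on $\gamma$. The worst case over utilities does not require this dependence.

**Theorem 5.** *For $k\ge2$ and every $T$, some $f$ satisfying Assumption 4 has $\mathfrak R_T(f)\ge cT^{1-1/k}$. This holds with $\beta=0$ and with $e$ independent of $\gamma$, having i.i.d. coordinates of known law.*

Finally, the absence of $m$ from the exponents relies on two features of the model.

**Theorem 6.** *For every $k\ge1$ and all large $T$, the following hold.*

*(a) Let $m\ge3$ and $B\ge2(2\sqrt m)^m$. If the learner observes only $f(Y_{ta_t})$, some $f$ satisfying Assumption 4 has minimax regret at least $cT^{1-1/(m-2)}$.*

*(b) Let $m\ge6$ be even. If Assumption 3 is dropped, some such $f$ has minimax regret at least $cT^{1-4/(m-4)}$, even with vector feedback.*

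For $k\le2$ and large $m$, observing the outcome vector thus reduces the worst-case regret from nearly linear to $\tilde O(\sqrt T)$.

## Minimax Rates for Specific Utilities

Theorems 3 and 4 use slightly different cubes. This difference disappears under either of two simple conditions.

**Corollary 7.** *Let $f$ satisfy Assumption 4 and be nonconstant on $\Omega_1$. Suppose that $f(sy)=sf(y)$ for all $s>0$, or that $f$ is $C^k$ near the boundary of $\Omega_1$. Then, with constants depending on $f$,*
$$\mathfrak R_T(f)=\tilde\Theta\big(\mathcal C_T(f;1)+\sqrt T\big).$$

Even without these conditions, $k/2$ derivatives mark the threshold for the parametric rate. If $f$ agrees on $\Omega_{1+\eta}$ with a function in $H^{k/2}$, its regret is $\tilde O(\sqrt T)$. Conversely, suppose its regret is $O(\sqrt T)$. Theorem 4 then gives approximants that are bounded in $H^{k/2}$ and converge to $f$ in $L^1(\Omega_{1-\eta})$. By weak compactness, $f$ agrees there with a function in $H^{k/2}$.

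**Corollary 8.** *Under Assumptions 1–4:*

*(a) The supremum of $\mathfrak R_T(f)$ over all utilities is $\tilde\Theta(T^{\max\{1/2,\,1-1/k\}})$. The same holds if $e$ must be independent of $\gamma$.*

*(b) Uniformly over convex or concave utilities, $\mathfrak R_T(f)=\tilde O(T^{\max\{1/2,\,(k-1)/(k+1)\}})$.*

*(c) For $m\ge2$ and $f(y)=\max_jy_j$, the rate in (b) is tight up to logarithmic factors.*

*The upper bounds in (a) and (b) remain valid if boundedness of $\gamma$ and of the outcomes is replaced by sub-Gaussianity of $(\gamma,e)$ with a known constant.*

## Conclusion

When the utility is applied to the realized outcome, the regret of a mixed-effects bandit is governed, under our assumptions, by the approximation problem (1). Each random effect requires another half derivative of the utility, and the exponents in Corollary 8 do not depend on the number of outcomes.

Three questions remain open. We have not determined the rate of each individual utility when $e$ must be independent of $\gamma$. Our upper bound does not cover contexts that react to past outcomes. Finally, our constants can be exponential in $k$ and $m$, and we have not optimized them.

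## References

Acharya, J.; Canonne, C. L.; and Tyagi, H. 2020. Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Transactions on Information Theory*, 66.

Auer, P. 2002. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 3.

Beran, R.; Feuerverger, A.; and Hall, P. 1996. On nonparametric estimation of intercept and slope distributions in random coefficient regression. *Annals of Statistics*, 24.

Bergh, J.; and Löfström, J. 1976. *Interpolation Spaces: An Introduction*. Springer.

Chen, W.; Hu, W.; Li, F.; Li, J.; Liu, Y.; and Lu, P. 2016. Combinatorial multi-armed bandit with general reward functions. *NeurIPS*.

Chu, W.; Li, L.; Reyzin, L.; and Schapire, R. 2011. Contextual bandits with linear payoff functions. *AISTATS*.

Dey, D.; Bhore, S.; and Ghosh, A. 2026. Optimal regret for single index bandits. arXiv:2605.09454.

Donoho, D. L.; and Liu, R. C. 1991. Geometrizing rates of convergence, II. *Annals of Statistics*, 19.

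Ezer, D.; Peled-Cohen, A.; and Mansour, Y. 2026. Stochastic linear bandits with parameter noise. arXiv:2601.23164.

Foster, D. J.; Kakade, S. M.; Qian, J.; and Rakhlin, A. 2021. The statistical complexity of interactive decision making. arXiv:2112.13487.

Han, Y.; Wang, Y.; and Chen, X. 2021. Adversarial combinatorial bandits with general non-linear reward functions. *ICML*.

Hoderlein, S.; Klemelä, J.; and Mammen, E. 2010. Analyzing the random coefficient model nonparametrically. *Econometric Theory*, 26.

Kleinberg, R.; Slivkins, A.; and Upfal, E. 2008. Multi-armed bandits in metric spaces. *STOC*.

Laird, N. M.; and Ware, J. H. 1982. Random-effects models for longitudinal data. *Biometrics*, 38.

Lee, K.; Paik, M. C.; Oh, M.; and Kim, G.-S. 2024. Mixed-effects contextual bandits. *AAAI*.

Ma, W.; and Cai, T. T. 2025. Nonparametric bandits with single-index rewards: Optimality and adaptivity. arXiv:2512.24669.

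Radlinski, F.; Kleinberg, R.; and Joachims, T. 2008. Learning diverse rankings with multi-armed bandits. *ICML*.

Shao, H.; Yu, X.; King, I.; and Lyu, M. R. 2018. Almost optimal algorithms for linear stochastic bandits with heavy-tailed payoffs. *NeurIPS*.

Sion, M. 1958. On general minimax theorems. *Pacific Journal of Mathematics*, 8.

Valko, M.; Korda, N.; Munos, R.; Flaounas, I.; and Cristianini, N. 2013. Finite-time analysis of kernelised contextual bandits. *UAI*.

## Appendix A: Proofs of the Upper Bounds

### Proof of Proposition 1

All frequency integrals and norms in this proof are over $\|\omega\|\le1/\epsilon$, a set of measure at most $T^m$.

*Smoothing.* The function $\chi f$ is $C$-Lipschitz and equals $f$ on $\Omega_1$. Since $Y_0$ has density at most $B$,
$$|\mathbb Ef(Y_0)-\mathbb Eg_\epsilon(Y_0)|\le\|\chi f-(\chi f)*W_\epsilon\|_\infty+B\|\chi(f-g)\|_1\le C_0\epsilon+B\|f-g\|_{L^1(\Omega_{1+\eta})}.\tag{4}$$

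*Linear representation.* Put $\delta=\beta-\hat\beta$. For $s\in\Phi\cup\{0\}$, the residual $Y_s-X_s\hat\beta$ has characteristic function
$$p_s(\omega)=e^{\mathrm i\omega^\top X_s\delta}\,\mathbb Ee^{\mathrm i\omega^\top(Z_s\gamma+e)}.$$
Its density is at most $B$, so Plancherel's identity gives $\|p_s\|_2^2\le B$.

By the Jacobi–Anger expansion, the $j$th Chebyshev coefficient of $x\mapsto e^{\mathrm i\xi x}$ has modulus at most $2\min\{1,(|\xi|/2)^j/j!\}$. This is at most $2^{1-j}$ for $j\ge3|\xi|$. Since $\|Z_s^\top\omega\|\le\sqrt m\|\omega\|$, a sufficiently large $C_1$ ensures
$$\sup_{\|\gamma\|\le1}\big|e^{\mathrm i\omega^\top Z_s\gamma}-b(Z_s^\top\omega)^\top\tau(\gamma)\big|\le T^{-m-1}.$$

Also $|\omega^\top X_s\delta|\le\theta$. The degree-$J$ Taylor polynomial of $e^{\mathrm i\omega^\top X_s\delta}$ therefore has error at most $\theta^{J+1}=T^{-1/2}$ and modulus at most two. Define
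$$\vartheta(\omega)=\mathbb E\big[e^{\mathrm i\omega^\top e}\tau(\gamma)\big]\otimes\big((\mathrm i\delta)^\nu/\nu!\big)_{|\nu|\le J},$$
which does not depend on $s$. The two approximations give
$$p_s=\phi_s^\top\vartheta+\varrho_s,\qquad|\varrho_s|\le T^{-1/2}|p_s|+2T^{-m-1}.$$
Hence $\|\varrho_s\|_2\le3\sqrt{B/T}$. Every entry of $\vartheta$ has modulus at most $\alpha^J$, so $\lambda_\omega\|\vartheta\|^2\le T^{-m}$.

*Bias.* Where $\Lambda\le1$, the definition of the weights gives
$$\phi_0-\sum_sc_s\phi_s=\lambda_\omega A_\omega^{-1}\phi_0,\qquad\sum_s|c_s|^2+\lambda_\omega\|A_\omega^{-1}\phi_0\|^2=\Lambda.$$
At these frequencies,
$$\Big|p_0-\sum_sc_sp_s\Big|\le\sqrt\Lambda\,T^{-m/2}+\sqrt\Lambda\Big(\sum_s|\varrho_s|^2\Big)^{1/2}+|\varrho_0|.$$
Multiply by $|\hat g_\epsilon|$ and integrate. By Cauchy–Schwarz, the three terms contribute at most $w$, $3w$ and $3\sqrt{B/T}\|g\|_2$.

Where $\Lambda>1$, the weights vanish, and $\int_{\Lambda>1}|\hat g_\epsilon||p_0|\,d\omega\le w$. Fourier inversion now yields
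$$\Big|\mathbb Eg_\epsilon(Y_0)-\sum_s\mathbb Eh_s(Y_s-X_s\hat\beta)\Big|\le5w+3\sqrt{B/T}\,\|g\|_2.\tag{5}$$

*Fluctuation.* The density bound and Plancherel's identity give
$$\sum_s\mathbb Eh_s(Y_s-X_s\hat\beta)^2\le B\int|\hat g_\epsilon|^2\sum_s|c_s|^2d\omega\le w^2.$$
If $w=0$, all terms vanish. Otherwise, clipping changes the mean of the sum by at most $w^2/(w/\sqrt L)=w\sqrt L$. The centered clipped terms are independent, bounded by $2w/\sqrt L$, and have total variance at most $w^2$. By Bernstein's inequality, their sum has modulus at most $3w\sqrt L$ with probability at least $1-2e^{-L}$. Adding (4) and (5) finishes the proof. ∎

### Proof of Proposition 2

Fix $\omega$. Adding round $t$ to $\Phi_l$ multiplies $\det A_\omega$ by $1+\Lambda_t(\omega)$. Every feature has squared norm at most $4^kM_\omega(\sqrt mT)^{2J}$. Since $\min\{1,x\}\le2\log(1+x)$,
$$\sum_{t\in\Phi_l}\min\{1,\Lambda_t(\omega)\}\le2M_\omega\log\Big(1+\frac{4^kTM_\omega(\sqrt mT)^{2J}}{\lambda_\omega}\Big)\le C(J+1)LM_\omega.$$
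Moreover, $M_\omega\le CD_JL^k(1+\|\omega\|^2)^{k/2}$. Integrate against $B|\hat g_\epsilon|^2$ and use $\|g_\epsilon\|_{H^{k/2}}\le\|\chi g\|_{H^{k/2}}\le C\|g\|_{H^{k/2}}$. ∎

### Proof of Theorem 3

*Independence.* Fix a level $l$. Steps 1 and 2 at that level do not use its outcomes. Hence the candidate sets reaching level $l$, the sets $\Psi_l,\Phi_l$, and the arms played in them are determined, over the whole horizon, by outcomes recorded at lower levels.

Consider the process that reveals only those lower-level outcomes. It decides whether to reveal a round before seeing that round's outcome. Conditional on its entire trajectory, the unrevealed rounds are therefore independent and retain their original laws. We condition on this trajectory.

*Confidence bounds.* At any fixed time, each coordinate of $G_l^{-1/2}\sum_{s\in\Psi_l}X_s^\top(Y_s-X_s\beta)$ has the form $\sum_sx_s^\top(Y_s-\mathbb EY_s)$, with $\sum_s\|x_s\|^2\le1$. By Hoeffding's inequality, its modulus is at most $\sqrt{2mL}$ except with probability $2e^{-L}$. When this holds for all coordinates,
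$$\|G_l^{1/2}(\hat\beta_l-\beta)\|\le\alpha.$$

Every arm in $\Phi_l$ passed Step 1 when it was added, and $G_l$ only increases. Thus, whenever Step 3 is reached, the last display implies the hypotheses of Proposition 1 for every candidate arm. Apply that proposition after conditioning also on the outcomes in $\Psi_l$.

A union bound over rounds, levels, coordinates and arms has total failure probability at most $2T^2(d+K)e^{-L}\le1/T$. Outside this event, every estimate used in Step 3 has error at most $E_l$.

*Summation.* On the good event, an optimal arm is never removed, and all survivors of level $l$ are $4E_l$-optimal. Every gap is at most $2\sqrt m$. A round ending at level $l$ therefore has regret at most $C\epsilon_l+4\Delta$. A round passing all levels has regret at most $C/T+4\Delta$.

Step 2 and Proposition 2 give
$$\epsilon_l|\Phi_l|\le\sqrt{T\epsilon_l^2|\Phi_l|}\le CL^{1+k/2}\sqrt{B(J+1)D_JT}\,\|g\|_{H^{k/2}}.$$
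Each addition to $\Psi_l$ multiplies $\det G_l$ by at least $1+(\theta\epsilon_l/\alpha)^2$, and $\det G_l\le(1+mT)^d$. Hence
$$\epsilon_l|\Psi_l|\le\sqrt{T\epsilon_l^2|\Psi_l|}\le CdL\sqrt T/\theta.$$
Summing over at most $CL$ levels proves the first statement. The failure event contributes at most $2\sqrt m$.

For the second statement, note that expected utilities of two arms differ by at most $\|X-X'\|_{\rm op}+\|Z-Z'\|_{\rm op}$. In each round, retain one arm from each occupied cell of a grid of diameter $1/T$. This costs $O(1)$ total regret and makes $\log K=O(\log T)$. Take $J=\lceil\log T\rceil$ and a near-minimizer in (1). Then $D_J\le(J+1)^d$ and $1/\theta\le2$. ∎

## Appendix B: Proofs of the Lower Bounds

Each construction offers the same arms in every round. A desired mean vector in $\Omega_1$ is obtained by taking $\beta=(1,0,\dots,0)^\top$ and placing that vector in the first column of $X$.

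If a likelihood ratio $dP_1/dP_0=1+x$ satisfies $|x|\le1/2$, then $-\log(1+x)\le-x+x^2$ gives
$$\mathrm{KL}(P_0\|P_1)\le\mathbb E_0x^2.\tag{6}$$

**Lemma 9.** *Suppose that all arms have the same expected utility in a null instance. For each arm $z$, consider an alternative that changes the expected utility of arm $a$ by $\Gamma(z,a)$. Let $I(z,a)$ be the divergence $\mathrm{KL}(\text{null}\,\|\,\text{alternative})$ of that arm's feedback. Suppose that $\Gamma(z,z)\ge\Gamma_0>0$ for all $z$ and that, for every $a$,*
$$\operatorname{avg}_zI(z,a)\le\frac1{8T},\qquad\operatorname{avg}_z|\Gamma(z,a)|\le\frac{\Gamma_0}8.$$
*Then every algorithm has expected regret at least $T\Gamma_0/4$ in some alternative.*

*Proof.* Draw $z$ uniformly. Under the null, it is independent of the learner's history. By the chain rule, the divergence between the two joint laws of $z$ and the history is at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

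Markov's inequality bounds the null probability of $\sum_t\Gamma(z,a_t)\ge T\Gamma_0/2$ by $1/4$. Its probability under the alternatives is thus at most $1/2$. Regret is always nonnegative, and it exceeds $T\Gamma_0/2$ outside this event. ∎

### Proof of Theorem 4

*The dual function.* Write the $L^1$ norm in (1) as the maximum of $\int(f-g)u$ over functions $|u|\le1$ supported in $\Omega_{1-\eta}$. These functions form a weakly compact convex subset of $L^2$. The resulting objective is weakly continuous and affine in $u$, and continuous and convex in $g$. Sion's (1958) minimax theorem therefore permits exchanging the maximum and infimum:
$$\mathcal C_T(f;1-\eta)=T\max\Big\{\int fu:\ |u|\le1,\ \operatorname{supp}u\subset\Omega_{1-\eta},\ \|u\|_{H^{-k/2}}\le T^{-1/2}\Big\}.\tag{7}$$

Take a maximizer. On the cube, each monomial of degree at most two agrees with a smooth compactly supported function. Its integral against $u$ is thus at most $CT^{-1/2}$ in modulus. Subtract from $u$ its $L^2(\Omega_{1-\eta})$ projection onto these polynomials. The new function, still called $u$, has vanishing moments through degree two and satisfies
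$$\|u\|_\infty\le C,\qquad\|u\|_{H^{-k/2}}^2\le\frac CT,\qquad\int fu\ge\frac{\mathcal C_T(f;1-\eta)}T-\frac C{\sqrt T}.\tag{8}$$

*The null instance.* Put $\rho=\eta/8$ and $n=\lceil T^{1/k}\rceil$. Let $\gamma$ be uniform on $[-k^{-1/2},k^{-1/2}]^k$. Independently, let $e$ be uniform on $\Omega_{1-2\rho}$, with density $q=(2-4\rho)^{-m}$.

There is one arm for each matrix $Z$ with entries in $\{\rho j/(n\sqrt k):j\in[n]\}$. Since $\|Z\gamma\|_\infty\le\rho$, monotonicity gives
$$\mathbb Ef(-\rho\mathbf 1+Z\gamma+e)\le\mathbb Ef(e)\le\mathbb Ef(\rho\mathbf 1+Z\gamma+e).$$
By continuity, we can give arm $Z$ a mean $\mu_Z\in[-\rho,\rho]\mathbf 1$ for which its expected utility is exactly $\mathbb Ef(e)$.

*The alternatives.* In alternative $Z$, keep the law of $\gamma$ and give $e$ the conditional density
$$q\big[\mathbf 1_{\Omega_{1-2\rho}}(e)+\kappa u(\mu_Z+Z\gamma+e)\big].$$
Here $\kappa>0$ is a small constant with $\kappa\|u\|_\infty\le1/2$. The perturbation is supported inside $\Omega_{1-2\rho}$. Its vanishing moments preserve total mass, conditional mean and conditional covariance. Assumptions 1–3 hold.

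The outcome density of arm $Z'$ changes by $\kappa q\,u_{Z,Z'}$, where
$$u_{Z,Z'}(y)=\mathbb Eu\big(y+\mu_Z-\mu_{Z'}+(Z-Z')\gamma\big).$$
This function is supported in $\Omega_{1-4\rho}$, where the null outcome density equals $q$. Thus (6) gives
$$I(Z,Z')\le\kappa^2q\|u_{Z,Z'}\|_2^2,\qquad\Gamma(Z,Z')=\kappa q\int fu_{Z,Z'}.\tag{9}$$

*Averaging over the hidden arm.* The characteristic function $\psi$ of $\gamma$ satisfies $|\psi(\xi)|^2\le\prod_{j=1}^k\min\{1,k/\xi_j^2\}$. Fix $Z'$ and $\omega\ne0$, and choose $j$ with $|\omega_j|\ge\|\omega\|/\sqrt m$.

Condition on all rows of a uniformly drawn $Z$ except row $j$. The coordinates of $(Z-Z')^\top\omega$ are then independent. Each is uniform on an arithmetic progression of length $n$ and step at least $c\|\omega\|/n$. Comparing the sum of $\min\{1,k/x^2\}$ along this progression with its integral bounds its average by $C(n^{-1}+\|\omega\|^{-1})$. Since also $|\psi|\le1$,
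$$\operatorname{avg}_Z|\psi((Z-Z')^\top\omega)|^2\le C\big(T^{-1}+(1+\|\omega\|^2)^{-k/2}\big).$$
Plancherel's identity and (8) now give $\operatorname{avg}_Z\|u_{Z,Z'}\|_2^2\le C/T$.

By (9), a sufficiently small $\kappa$ meets the information condition of Lemma 9. Also $\operatorname{avg}_Z|\Gamma(Z,Z')|\le C\kappa/\sqrt T$, whereas $\Gamma(Z,Z)=\kappa q\int fu$. If $\mathcal C_T(f;1-\eta)$ exceeds a sufficiently large multiple of $\sqrt T$, the lemma proves (a). Otherwise (a) is trivial after increasing $C$.

*Part (b).* Choose $r\in[1/2,1)$ such that $f$ is nonconstant on $\Omega_r$. Let $\gamma=0$, and let $e$ have independent coordinates with density $r^{-1}\cos^2(\pi x/(2r))$ on $[-r,r]$. The function $F(v)=\mathbb Ef(v\mathbf 1+e)$ has $F'(0)=\mathbb E[\mathbf 1^\top\nabla f(e)]>0$.

Use two arms with means $\pm v\mathbf 1$, and a second instance with these means exchanged. The square root of the noise density is Lipschitz. For either arm, the squared Hellinger distance between the instances is therefore at most $Cv^2$. With $v=c/\sqrt T$, the Hellinger affinity of the two histories is at least $(1-Cv^2)^T$, which is bounded away from zero. Averaged over the instances, each round thus selects the wrong arm with probability bounded away from zero. For large $T$, its gap is at least $vF'(0)$. ∎

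### Proof of Theorem 5

Let $n=\lceil T^{1/k}\rceil$, $N=2\pi k^2n$, and $f(y)=\frac12(y_1+N^{-1}\sin(Ny_1))$. Give $e$ independent coordinates with density $q(x)=1+\cos(Nx)$ on $[-1/2,1/2]$. Then $\mathbb E\cos(Ne_1)=1/2$.

Under the null, $\gamma$ is uniform on $[-1/(2k),1/(2k)]^k$ and independent of $e$. The arms are the vectors $z\in[n]^k/(kn)$. Arm $z$ has first row $z^\top$ in $Z$ and zeros elsewhere. By symmetry, all null utilities vanish.

Put $u_z(\gamma)=\sin(Nz^\top\gamma)$. The functions $\sqrt2u_z$ are orthonormal. They are orthogonal to affine functions, because each has nonzero frequency in at least two coordinates. In alternative $z$, multiply the density of $\gamma$ by $1+u_z/4$. Direct calculation gives
$$\Gamma(z,a)=\frac{\mathbb E_0[u_zu_a]}{16N}=\frac{\mathbf 1\{z=a\}}{32N}.$$

Only $Y_1$ is informative. Let $p_a$ be its null density under arm $a$. Bessel's inequality and $q\le2$ imply
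$$\sum_z\mathbb E_0[u_z\mid Y_1=y]^2\le\frac{\mathbb E_0q(y-a^\top\gamma)^2}{2p_a(y)^2}\le\frac1{p_a(y)}.$$
Integrating against $p_a$ over its support in $[-1,1]$ and using (6) gives $\operatorname{avg}_zI(z,a)\le1/(8n^k)$. Since $n^k\ge T\ge8$, Lemma 9 gives regret at least $T/(128N)$. ∎

### Proof of Theorem 6

*Part (a).* Choose an odd prime $N$ with $(8T)^{1/(m-2)}\le N\le CT^{1/(m-2)}$. Let $O$ be orthogonal with first row $\mathbf 1^\top/\sqrt m$. Use coordinates
$$(s,v_0,v)=2\sqrt m\,Oy\in\mathbb R\times\mathbb R\times\mathbb R^{m-2}.$$
Under the null, $e$ is uniform on $[-1/2,1/2]^m$ in these coordinates. Take $Z=0$. Arm $a\in\{0,\dots,N-1\}^{m-2}$ has mean $\mu_a$ with coordinates $(0,0,a/N)$.

Write $N(v_0,v)=(j_0,j)+x$, with $(j_0,j)$ integral and $x\in[-1/2,1/2)^{m-1}$. Fix a nonzero smooth function $|\zeta|\le1$, supported inside this cell and orthogonal to affine functions. Define
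$$H(y)=\zeta(x)\cos\big(2\pi(j_0+\|j\|^2)/N\big).$$
This function is $CN$-Lipschitz. For suitable small constants, $f(y)=c(\mathbf 1^\top y+c'(H(y)-H(0))/N)$ satisfies Assumption 4. All arms have the same null utility.

In alternative $z$, multiply the noise density by $1+H(e+\mu_z)/2$. This preserves its mass and mean, and the density remains at most $B$.

Now let $s,x,j_0,j$ refer to $e$. The feedback of arm $a$ is a function of $s$, $x$ and $Q_a=j_0+\|j+a\|^2\bmod N$. Under the null, $Q_a$ is uniform and independent of $(s,x,j)$. For $z\ne a$, the difference $Q_z-Q_a$ is a nonconstant affine function of $j$ modulo $N$. It is therefore uniform and independent of $(s,x,Q_a)$.

The likelihood ratio consequently has conditional mean one given the feedback, so $I(z,a)=\Gamma(z,a)=0$. On the diagonal, $I(z,z)\le\log2$ and $\Gamma(z,z)=c''/N$ for a constant $c''>0$. There are at least $8T$ arms, so Lemma 9 gives regret at least $cT/N$.

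*Part (b).* Write $m=2r$ and $y=(y',y'')\in\mathbb R^r\times\mathbb R^r$. For large $N$, the sphere $\{z:\|z\|=1/8,\ \mathbf 1^\top z=0\}$ contains an $N^{-1/2}$-separated set of size $K\ge cN^{(r-2)/2}$. Use this set as the arms.

Use one scalar random effect, with a smooth even density supported in $(-1,1)$. Under the null, $e'$ is independent and uniform on $[-3/4,3/4]^r$. Arm $z$ returns $(z\gamma+e',z)$. Take
$$f(y)=c\big(\mathbf 1^\top y+N^{-1}\sin(N\langle\bar y',\bar y''\rangle)\big),$$
where bars denote coordinatewise clipping to $[-1,1]$. Assumption 4 holds, and all null utilities vanish by symmetry.

Fix a nonzero smooth $\zeta\ge0$ supported in $[-1/4,1/4]^r$. Set
$$u_z(v)=-(N/8)^{-2}\sum_{j=1}^r\partial_j^2\big[\zeta(v)\sin(Nz^\top v)\big].$$
This function is orthogonal to affine functions and equals $\zeta(v)\sin(Nz^\top v)+O(1/N)$. In alternative $z$, multiply the conditional density of $e'$ by $1+\kappa u_z(e'+z\gamma)$, for a small constant $\kappa$.

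As in (9), the likelihood ratio of arm $a$ is $1+\kappa u_{z,a}$, where $u_{z,a}(v)=\mathbb Eu_z(v+(z-a)\gamma)$. The integrand oscillates in $\gamma$ at frequency $Nz^\top(z-a)=N\|z-a\|^2/2$, and its amplitude has uniformly bounded derivatives. Integrating by parts $r$ times gives
$$\|u_{z,a}\|_\infty\le C(1+N\|z-a\|^2)^{-r}.$$
By separation, these bounds sum over $z$ to at most $C$. Thus $\operatorname{avg}_zI(z,a)\le C/K$. The linear part of $f$ contributes nothing to $\Gamma$, so $\operatorname{avg}_z|\Gamma(z,a)|\le C/(NK)$ and $\Gamma(z,z)\ge c/N$. Take $N=CT^{2/(r-2)}$ with $C$ sufficiently large and apply Lemma 9. ∎

## Appendix C: Proofs of the Corollaries

### Proof of Corollary 7

By Theorems 3 and 4, it suffices to show
$$\mathcal C_T(f;1+\eta)\le C_f\big(\mathcal C_T(f;1-\eta)+\sqrt T\big).$$
For homogeneous $f$, replace an approximant $g$ by $sg(\cdot/s)$, where $s=(1+\eta)/(1-\eta)$. This changes both terms of (1) by at most a constant factor.

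If $f$ is $C^k$ near the boundary, choose $\eta$ so small that it is $C^k$ near the closure of $\Omega_{1+2\eta}\setminus\Omega_{1-2\eta}$. Take a smooth cutoff $\zeta_0$ equal to one on $\Omega_{1-2\eta}$ and supported in $\Omega_{1-\eta}$. Take another, $\zeta_1$, equal to one on $\Omega_{1+\eta}$ and supported in $\Omega_{1+2\eta}$. The approximant $\zeta_0g+(\zeta_1-\zeta_0)f$ has error $\zeta_0(f-g)$ on $\Omega_{1+\eta}$ and Sobolev norm at most $C_f(\|g\|_{H^{k/2}}+1)$. ∎

### Proof of Corollary 8

*Upper bounds.* Multiply $f$ by a fixed smooth cutoff equal to one on $\Omega_2$, and call the product $F$. Let $F_j=F*W_{2^{-j}}$. Then
$$\|F-F_j\|_\infty\le C2^{-j},\qquad\|F-F_j\|_1\le C2^{-sj},$$
with $s=1$ in general. If $f$ is convex or concave, the distributional Hessian of $F$ is a measure of total mass at most $C$. Since $W$ is even, we may then take $s=2$.

It follows that $\|F_j-F_{j-1}\|_2^2\le C2^{-(s+1)j}$. The spectrum of this difference lies in the ball of radius $2^j$. Using $g=F_n$ in (1) gives
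$$\mathcal C_T(f;2)\le CT2^{-sn}+C\sqrt T\sum_{j=0}^n2^{(k-s-1)j/2}.$$
With $2^n\asymp T^{1/(k+s-1)}$, this is $\tilde O(T^{\max\{1/2,(k-1)/(k+s-1)\}})$. Theorem 3 proves the upper bounds. Theorem 5 and the construction for Theorem 4(b) give the lower bound in (a), both with independent noise.

*Best-of-bundle utility.* Fix a smooth compactly supported $\psi:\mathbb R\to\mathbb R$ with $\psi^{(k)}(0)>0$ and $|\psi^{(k+2)}|\le1$. Fix a nonzero smooth function $0\le\zeta(y_2,\dots,y_m)\le1$, compactly supported in the part of $(-1/4,1/4)^{m-1}$ where $y_2>y_j$ for all $j\ge3$. For small $h$, define
$$V(y)=\psi\Big(\frac{y_1-y_2}h\Big)\zeta(y_2,\dots,y_m),\qquad u=h^{k+2}\partial_1^{k+2}V.$$
Then $|u|\le1$ and $u$ is supported in $\Omega_{1/2}$. On its support, $f(y)=y_2+(y_1-y_2)_+$. Integration by parts gives
$$\int fu=h^2\psi^{(k)}(0)\int\zeta.$$
Moreover,
$$\|u\|_{H^{-k/2}}^2\le h^k\int|h\omega_1|^{k+4}|\hat V|^2d\omega\le h^k\big(\|V\|_2^2+\|u\|_2^2\big)\le Ch^{k+1}.$$
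Thus $u$ is feasible in (7) for $h=cT^{-1/(k+1)}$, and $\mathcal C_T(f;1-\eta)\ge cT^{(k-1)/(k+1)}$. Both parts of Theorem 4 together prove (c).

*Sub-Gaussian laws.* Here constants may also depend on the sub-Gaussian constant. Condition $\Pi$ on a ball of radius $C\sqrt{\log T}$. For large $C$, this removes mass at most $T^{-3}$ and leaves a mean $\mu$ with $\|\mu\|\le T^{-3}$. Restore mean zero by translating by $-T^3\mu$ with probability $T^{-3}$.

The resulting law is within $2T^{-3}$ of $\Pi$ in total variation and has outcome densities at most $2B$. It changes every expected utility by $O(1/T)$, so it changes the expected regret of any algorithm by $O(1)$.

Finally, divide outcomes by $S=C'\sqrt{\log T}$ and replace $f$ by $f(S\,\cdot)/S$. For the modified law, Assumptions 1–4 hold with density bound $2BS^m$, and convexity or concavity is preserved. The explicit bound in Theorem 3 shows that this rescaling costs only logarithmic factors. ∎
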